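# A Two-Inequality Proof of the Catalyst Bound for Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Yang, Zhang, Kiyavash and He, which bounds the primal-dual gap of their Catalyst scheme for minimax optimization. The proof splits the gap of the output into two differences. Convexity bounds the first by a multiple of the preceding gap, and the stopping rule bounds the second. We obtain the original gap bound with the same constants, assuming only a convex-concave objective, differentiability in the dual variable and a bounded dual domain. We also correct a misprinted tolerance in the theorem's final assertion. For smooth strongly-convex-concave objectives and linearly convergent inner solvers, we add a self-contained derivation of the total complexity.

## 1 Introduction

Many problems in machine learning and constrained optimization take the form

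$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y} f(x,y), \tag{1}$$

where $f$ is convex in $x$ and concave in $y$. For smooth, strongly-convex-concave (SC-C) objectives, Yang, Zhang, Kiyavash and He [1] proposed a Catalyst scheme that reduces (1) to a sequence of strongly-convex-strongly-concave subproblems. Their main result, Theorem 3.1 of [1], gives an $\mathcal O(1/T^2)$ primal-dual gap after $T$ sufficiently accurate outer iterations.

The existing proof treats each outer iteration as an accelerated step on $f(x_t,\cdot)$. This function changes with $t$, so the one-step inequalities do not telescope. They leave cross terms, which must be collected and reassembled into the value of the averaged primal iterate.

We show that these terms can be avoided. Our contributions are as follows.

(i) We prove the gap bound of [1] by adding two inequalities (Theorem 3.1, proved in Appendix B). The induction runs on the gap of the output pair itself, and the new iterate $x_t$ serves as the comparison point for the preceding gap. Neither strong convexity nor Lipschitz continuity of the gradient is used.

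(ii) For smooth SC-C problems and a linearly convergent inner solver, we derive the total complexity from a single projection inequality. The extragradient "ghost point" argument of [1] is not needed.

Table 1 summarizes the simplification in (i). Both proofs draw on the same elementary facts about $f$. Ours combines them so that the steps in the left column disappear.

**Table 1:** Comparison of the two proofs. Equation numbers refer to the appendix of [1].

| Step in [1] | In this paper |
|---|---|
| Change from $x_t$ to $x_{t-1}$ and carry a cross term, (18)–(21) | No cross term arises |
| Charge each error to two consecutive iterations | Each error enters one iteration |
| Treat the first iteration separately, (22) | Covered by the general step |
| Sum the cross terms by parts | Not needed |
| Convert the resulting sum into a gap, (23)–(24) | The induction already bounds the gap |

### 1.1 Related Work

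**Catalyst and minimax optimization.** Catalyst [2] builds on Güler's accelerated proximal point method [3]. The closest analyses to ours are those of [1] and of the earlier DIAG method of Thekumparampil et al. [4]. Both use cross terms and summation by parts. Kolmogorov and Pock [5] prove a related primal-dual estimate for bilinear coupling under another error criterion. Lan and Li [6] analyze the optimality gap of a different minimax Catalyst scheme. The recent preprint [7] also averages one variable and returns the last iterate of the other, within a different algorithm. We have not made a detailed comparison with its proof.

**Proof techniques.** Testing a proximal step at a convex combination is classical and is also done in [1]; see Tseng [8] and the contraction viewpoint of Doikov and Nesterov [9]. Recursive averaging of the second variable appears in [8]. Induction on a modified gap is the idea behind Nesterov's excessive gap technique [10] and its development in [11]. We claim none of these devices as new. Our contribution is the splitting (7)–(8), which applies them directly to the inexact scheme of [1] without a dual function, a smoothed objective or an aggregated model.

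The inner-loop analysis uses the standard residual of a projected step (see, e.g., [12]) and a tail-sum argument as in [2]. We do not revisit the nonconvex-concave extension in [1].

## 2 The Catalyst Scheme for Minimax Optimization

Let $\mathcal X$ and $\mathcal Y$ be nonempty closed convex subsets of Euclidean spaces, and let $\mathcal Y$ have diameter $0<\mathcal D_{\mathcal Y}<\infty$. The primal-dual gap is

$$\mathrm{gap}_f(\hat x,\hat y)=\sup_{x\in\mathcal X,\,y\in\mathcal Y}\,[f(\hat x,y)-f(x,\hat y)].$$

**Assumption 1.** On $\mathcal X\times\mathcal Y$, the function $f$ is convex in $x$, and concave and differentiable in $y$.

**Assumption 2.** On $\mathcal X\times\mathcal Y$, the function $f$ is $\mu$-strongly convex in $x$ and $\nabla f$ is $\ell$-Lipschitz, where $0<\mu\le\ell$.

Assumption 2 is used only for the inner loop.

**Algorithm 1** (Catalyst [1]). Take $(x_0,y_0)\in\mathcal X\times\mathcal Y$, $\tau>0$ and tolerances $\epsilon^{(t)}\ge0$. Set $v_0=y_0$, $\bar x_0=x_0$ and $\alpha_1=1$. For $t=1,\dots,T$:

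1. Set $z_t=(1-\alpha_t)y_{t-1}+\alpha_tv_{t-1}$ and $\tilde f_t(x,y)=f(x,y)-\frac\tau2\|y-z_t\|^2$.
2. Find $(x_t,y_t)\in\mathcal X\times\mathcal Y$ such that, for all $(x,y)\in\mathcal X\times\mathcal Y$,
$$f(x_t,y_t)-f(x,y_t)\le\epsilon^{(t)},\qquad \langle\nabla_y\tilde f_t(x_t,y_t),\,y-y_t\rangle\le\epsilon^{(t)}. \tag{2}$$
3. Set $v_t=y_{t-1}+(y_t-y_{t-1})/\alpha_t$ and $\bar x_t=(1-\alpha_t)\bar x_{t-1}+\alpha_tx_t$.
4. Choose $\alpha_{t+1}\in(0,1)$ with $(1-\alpha_{t+1})/\alpha_{t+1}^2=1/\alpha_t^2$.

Return $(\bar x_T,y_T)$.

**Weights.** Put $A_0=0$ and $A_t=1/\alpha_t^2$. Then

$$(1-\alpha_t)A_t=A_{t-1}\qquad(t\ge1). \tag{3}$$

Hence $A_t=A_{t-1}+1/\alpha_t$ and $A_t\bar x_t=A_{t-1}\bar x_{t-1}+x_t/\alpha_t$. Thus $\bar x_T$ is the average of $x_1,\dots,x_T$ with weights $1/\alpha_t$, which is the output in [1].

**Stopping criterion.** Under Assumptions 1 and 2, the operator $F=(\nabla_x\tilde f_t,-\nabla_y\tilde f_t)$ is $\min\{\mu,\tau\}$-strongly monotone and $L$-Lipschitz, with $L=\ell+\tau$. So $\tilde f_t$ has a unique saddle point $u_t^*=(x_t^*,y_t^*)$. For $u\in\mathcal X\times\mathcal Y$, define

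$$u^+=\mathcal P_{\mathcal X\times\mathcal Y}\big(u-F(u)/L\big),\qquad r(u)=F(u^+)-F(u)+L(u-u^+).$$

**Lemma 2.1.** *Under Assumptions 1 and 2:*

1. *If $\|r(u)\|\le\rho_t:=\min\{\epsilon^{(t)}/\mathcal D_{\mathcal Y},\sqrt{2\mu\epsilon^{(t)}}\}$, then $(x_t,y_t)=u^+$ satisfies (2).*
2. *$\|r(u)\|\le6L\|u-u_t^*\|$.*

**Inner solver.** Let $\mathcal M$ be a deterministic or randomized method whose iterates $u^k\in\mathcal X\times\mathcal Y$ on each subproblem satisfy

$$\mathbb E\|u^k-u_t^*\|^2\le(1-1/\Delta)^k\|u^0-u_t^*\|^2 \tag{4}$$

for some $\Delta\ge1$, conditionally on the earlier outer iterations. We start $\mathcal M$ at $u^0=(x_{t-1},y_{t-1})$. After each block of $\lceil\Delta\rceil$ iterations, we test whether the current iterate $u$ satisfies $\|r(u)\|\le\rho_t$. If so, we return $u^+$. Otherwise the run continues. A test costs two full gradients and one projection.

This test and starting point differ from those in [1]. Theorem 3.1 applies to any implementation of (2).

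## 3 Main Results

### 3.1 Convergence Analysis

**Theorem 3.1** (Outer-loop complexity). *Under Assumption 1, every run of Algorithm 1 satisfies*

$$\mathrm{gap}_f(\bar x_T,y_T)\le\alpha_T^2\left[\frac\tau2\mathcal D_{\mathcal Y}^2+2\sum_{t=1}^T\frac{\epsilon^{(t)}}{\alpha_t^2}\right]. \tag{5}$$

*In particular, $\mathrm{gap}_f(\bar x_T,y_T)\le\alpha_T^2\tau\mathcal D_{\mathcal Y}^2$ if*

$$\epsilon^{(t)}\le\frac{3\tau\mathcal D_{\mathcal Y}^2\alpha_t^2}{2\pi^2t^2}\qquad(1\le t\le T). \tag{6}$$

**Remark 1.** The tolerance printed in [1] is $3\tau\mathcal D_{\mathcal Y}\alpha_t^2/(2\pi t^2)$, which lacks the squares on $\mathcal D_{\mathcal Y}$ and $\pi$. It satisfies (6) when $\mathcal D_{\mathcal Y}\ge\pi$, but in general the correction is necessary.

Take $\mathcal X=\mathbb R$, $\mathcal Y=[0,1]$, $y_0=0$, $T=1$, $\delta=\epsilon^{(1)}$ and

$$f(x,y)=x^2/2+(\tau/2+2\delta)y.$$

The pair $(x_1,y_1)=(\sqrt{2\delta},1/2)$ satisfies (2) and has gap $2\delta+\tau/4$. With the printed tolerance, this equals $(3/\pi+1/4)\tau$, which exceeds the claimed bound $\tau$. Letting $\delta/\tau\to\infty$ also shows that the factor $2$ in (5) cannot be reduced.

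For the inner loop, write $x^*(y)=\arg\min_{x\in\mathcal X}f(x,y)$ and

$$\kappa=\frac{L}{\min\{\mu,\tau\}},\qquad d_0=\|x_0-x^*(y_0)\|,\qquad Q_t=\left[42\,t^4\kappa\left(3\kappa+\frac{d_0}{\mathcal D_{\mathcal Y}}\right)\right]^2.$$

**Proposition 3.1** (Inner-loop complexity). *Suppose Assumptions 1 and 2 hold, $\mathcal M$ satisfies (4), and (6) holds with equality. Then the $t$-th inner loop stops almost surely, after at most $3+\log Q_t$ blocks in expectation.*

**Corollary 3.2** (Total complexity). *Under the hypotheses of Proposition 3.1, let $\epsilon>0$ and $T=\lceil2\mathcal D_{\mathcal Y}\sqrt{\tau/\epsilon}\,\rceil$. Then $\mathrm{gap}_f(\bar x_T,y_T)\le\epsilon$ almost surely. In expectation, the algorithm performs at most $T(3+\log Q_T)$ tests and $\lceil\Delta\rceil T(3+\log Q_T)$ iterations of $\mathcal M$.*

For deterministic $\mathcal M$, these statements hold without expectations.

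### 3.2 Specific Algorithms and Complexities

The extragradient method, with stepsize a small constant multiple of $1/L$, satisfies (4) with $\Delta=\mathcal O(\kappa)$ [13]. For $\tau=\mu$ and $\epsilon\le\mu\mathcal D_{\mathcal Y}^2$, Corollary 3.2 therefore gives $\tilde{\mathcal O}(\ell\mathcal D_{\mathcal Y}/\sqrt{\mu\epsilon})$ gradient evaluations, as in [1]. For a finite sum of $n$ terms and a solver using $\mathcal O(1)$ component gradients per iteration, the expected cost is $\tilde{\mathcal O}((n+\Delta)T)$ component gradients, including the tests.

# Appendix

## A Proofs for Section 2

### Proof of Lemma 2.1

*Proof.* 1. Write $u^+=(x^+,y^+)$ and $r=r(u)$. The optimality condition of the projection is $\langle r-F(u^+),u'-u^+\rangle\le0$ for all $u'\in\mathcal X\times\mathcal Y$. Hence

$$\langle F(u^+),u^+-u'\rangle\le\|r\|\,\|u^+-u'\|.$$

Taking $u'=(x^+,y)$ gives $\langle\nabla_y\tilde f_t(u^+),y-y^+\rangle\le\mathcal D_{\mathcal Y}\|r\|\le\epsilon^{(t)}$. Taking $u'=(x,y^+)$ and using strong convexity gives

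$$f(x^+,y^+)-f(x,y^+)\le\|r\|\,\|x^+-x\|-\frac\mu2\|x^+-x\|^2\le\frac{\|r\|^2}{2\mu}\le\epsilon^{(t)}.$$

2. The map $u\mapsto u^+$ is $2$-Lipschitz and fixes $u_t^*$, so $\|u-u^+\|\le3\|u-u_t^*\|$. The claim follows from $\|r\|\le2L\|u-u^+\|$. ∎

## B Proofs for Section 3

### Proof of Theorem 3.1

*Proof.* Fix $t\ge1$ and $(x,y)\in\mathcal X\times\mathcal Y$, and let $w=(1-\alpha_t)y_{t-1}+\alpha_ty\in\mathcal Y$. We split $f(\bar x_t,y)-f(x,y_t)$ at the value $f(x_t,w)$.

The function $(x',y')\mapsto f(x',y)-f(x_t,y')$ is convex and vanishes at $(x_t,y)$. Since $(\bar x_t,w)=(1-\alpha_t)(\bar x_{t-1},y_{t-1})+\alpha_t(x_t,y)$,

$$f(\bar x_t,y)-f(x_t,w)\le(1-\alpha_t)\,[f(\bar x_{t-1},y)-f(x_t,y_{t-1})]. \tag{7}$$

The updates give $y_t-z_t=\alpha_t(v_t-v_{t-1})$ and $w-y_t=\alpha_t(y-v_t)$. Using in turn concavity, the two conditions in (2), and $2\langle a,b\rangle\le\|a+b\|^2-\|b\|^2$, we get

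$$\begin{aligned}
f(x_t,w)-f(x,y_t)&\le f(x_t,y_t)-f(x,y_t)+\langle\nabla_yf(x_t,y_t),w-y_t\rangle\\
&\le2\epsilon^{(t)}+\tau\langle y_t-z_t,w-y_t\rangle\\
&\le2\epsilon^{(t)}+\frac{\tau\alpha_t^2}{2}\big(\|y-v_{t-1}\|^2-\|y-v_t\|^2\big).
\end{aligned} \tag{8}$$

Add (7) and (8), multiply by $A_t$, and use (3). With $E_t(x,y):=A_t[f(\bar x_t,y)-f(x,y_t)]+\frac\tau2\|y-v_t\|^2$, the result reads

$$E_t(x,y)\le E_{t-1}(x_t,y)+2A_t\epsilon^{(t)}.$$

This holds for every $x\in\mathcal X$, and $E_0(\cdot,y)=\frac\tau2\|y-y_0\|^2$. By induction,

$$E_T(x,y)\le\frac\tau2\|y-y_0\|^2+2\sum_{t=1}^TA_t\epsilon^{(t)}.$$

Dropping $\frac\tau2\|y-v_T\|^2$ and taking the supremum over $(x,y)$ proves (5). Under (6), the error term is at most $\frac{3\tau\mathcal D_{\mathcal Y}^2}{\pi^2}\sum_{t\ge1}t^{-2}=\frac\tau2\mathcal D_{\mathcal Y}^2$. ∎

### Proof of Proposition 3.1

*Proof.* Let $a_t=1/\alpha_t\ge1$. For $t\ge2$, the identity $a_{t-1}^2=a_t^2-a_t$ gives $a_t-1\le a_{t-1}\le a_t-\frac12$. Since $a_1=1$,

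$$\frac1t\le\alpha_t\le\frac2{t+1}. \tag{9}$$

Equality in (6) then yields

$$\frac{\tau\mathcal D_{\mathcal Y}^2}{7t^4}\le\epsilon^{(t)}\le\frac{\tau\mathcal D_{\mathcal Y}^2}{6},\qquad\rho_t\ge\frac{\min\{\mu,\tau\}\,\mathcal D_{\mathcal Y}}{7t^4}. \tag{10}$$

**Initial distance.** Let $y,y'\in\mathcal Y$, $p=x^*(y)$ and $q=x^*(y')$. Strong convexity and the optimality conditions for $p$ and $q$ give

$$\mu\|p-q\|^2\le\langle\nabla_xf(p,y)-\nabla_xf(q,y),p-q\rangle\le\langle\nabla_xf(q,y')-\nabla_xf(q,y),p-q\rangle.$$

Thus $x^*(\cdot)$ is $(\ell/\mu)$-Lipschitz, a standard fact.

The distance $\|x_{t-1}-x^*(y_{t-1})\|$ equals $d_0$ when $t=1$. When $t\ge2$, strong convexity, (2) and (10) bound it by $\sqrt{2\epsilon^{(t-1)}/\mu}\le\kappa\mathcal D_{\mathcal Y}$. Since $x_t^*=x^*(y_t^*)$,

$$\begin{aligned}
\|u^0-u_t^*\|&\le\|y_{t-1}-y_t^*\|+\|x_{t-1}-x^*(y_{t-1})\|+\|x^*(y_{t-1})-x^*(y_t^*)\|\\
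&\le3\kappa\mathcal D_{\mathcal Y}+d_0.
\end{aligned}$$

Together with (10), this gives $36L^2\|u^0-u_t^*\|^2/\rho_t^2\le Q_t$.

**Number of blocks.** Let $N$ be the number of blocks. For $j\ge1$, Markov's inequality, Lemma 2.1 and (4) give, conditionally on the earlier outer iterations,

$$\mathbb P(N>j)\le\frac{\mathbb E\|r(u^{j\lceil\Delta\rceil})\|^2}{\rho_t^2}\le Q_te^{-j}.$$

With $j_0=\lceil\log Q_t\rceil\ge1$, we conclude that

$$\mathbb E N=\sum_{j\ge0}\mathbb P(N>j)\le j_0+\sum_{j\ge j_0}Q_te^{-j}\le j_0+\frac1{1-e^{-1}}\le3+\log Q_t.$$

In particular, $N$ is finite almost surely. ∎

### Proof of Corollary 3.2

*Proof.* By Lemma 2.1, every pair returned by the inner loop satisfies (2). Theorem 3.1 and (9) give

$$\mathrm{gap}_f(\bar x_T,y_T)\le\frac{4\tau\mathcal D_{\mathcal Y}^2}{(T+1)^2}\le\epsilon.$$

Each block consists of $\lceil\Delta\rceil$ iterations and one test. Summing the bound of Proposition 3.1 over $t\le T$ and using $Q_t\le Q_T$ gives both counts. ∎
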